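# Bagging Is Asymptotically Bayes Only When It Is Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether any base learner can be bagged into a Bayes model average, and how many bags this takes. We work in smooth parametric regression, at the scale where model uncertainty persists. Along subsequences, a bagged predictor whose base learner has bounded normalized risk is either asymptotically linear or can be strictly improved at every parameter value. If the base learner is instead chosen freely for each number $B$ of bags, the smallest limiting regret against the Bayes model average is $O(1/B)$ for normal priors. For every other prior with finite variance it is at least $\exp(-C\sqrt{\log B})$, and under a tail condition we obtain the exact constant from the complex zeros of the marginal density. For the bootstrap, the largest such regret over all these priors is
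$$\exp\left\{-\left(\tfrac32+o(1)\right)\left(\pi^2(e-1)\log B\right)^{1/3}\right\}.$$

**Keywords:** bagging, Bayes model averaging, prediction, admissibility, ensemble size, entire functions

## 1. The Bayesian Perspective on Bagging

Bagging (Breiman, 1996) is often described as an inexpensive stand-in for a posterior mean; see Clyde and Lee (2001) and Hastie et al. (2009, Ch. 8). Le and Clarke (2022, Sec. 5) give this a predictive form. They show that a bagged plug-in predictor merges asymptotically with a "pseudo" Bayes model average (BMA) whose submodels depend on the data. They also remark that a representation by a genuine BMA does not seem to be available.

Their comparison cannot decide the matter, because both predictors converge to the true regression function. We therefore pose a finer question. Fix a model list and a prior, and allow any base learner at all, even one designed with knowledge of the prior. Can bagging it produce the BMA predictor? If not, how close can $B$ bags come?

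Let $\mathcal D_n$ consist of $n$ independent and identically distributed (IID) pairs with
$$Y_i=f_\theta(X_i)+\epsilon_i,\qquad X_i\sim F,\qquad \epsilon_i\sim N(0,1),\qquad \theta\in\mathbb R^d,$$
where $\epsilon_i$ is independent of $X_i$. As in Hjort and Claeskens (2003), we set $\theta=h/\sqrt n$, so that posterior model weights do not collapse to zero or one. The model list and its priors combine into one prior $\Pi=\sum_j w_j\Pi_j$ for $h$. Unless stated otherwise, priors are proper and have finite second moments.

A *bagged predictor* has the form
$$\hat Y_{bag}=\frac1B\sum_{b=1}^B A_n(U_b,\mathcal D_{S_b}).\tag{1}$$
Here $A_n$ is the base learner, and the $U_b$'s are IID and independent of $h$ and the data. Each $U_b$ determines a bag $S_b\subset\{1,\dots,n\}$ and any other randomization, such as multiplicities or random feature choices. We assume that $S_b$ is uniform given its size and that $|S_b|/n\to\rho\in(0,1)$ in probability. Put
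$$\tau^2=(1-\rho)/\rho .$$
For the bootstrap, $\rho=1-1/e$ and $\tau^2=1/(e-1)$. The case $B=\infty$ means the conditional expectation given $\mathcal D_n$.

More generally, an *ensemble* is a predictor $B^{-1}\sum_b A_{n,b}(U,\mathcal D_{S_b})$, where $U$ is independent of $h$ and the data and determines bags with $|S_b|/n\to\rho$ in probability. Its members may use different learners, and its bags may be dependent or deterministic.

We prove three kinds of results. The first concerns admissibility. Bühlmann and Yu (2002) showed that bagging smooths a hard threshold by a normal convolution. Hirano and Wright (2017) derived local limits for several bagged selectors, and improved split-sample methods by averaging out their extraneous noise. In a weakly identified setting, Andrews and Mikusheva (2022) showed that admissible rules must be continuous and proposed bagging as a remedy, without claiming that it is admissible. Theorem 1 shows that in our setting bagging smooths too much. Its limits are entire functions, and an admissible entire rule is affine.

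The second kind concerns the regret for a given prior. For a fixed base learner, the risk of (1) is a constant plus a multiple of $1/B$; see Mihelich et al. (2019). It is also known that bagging damps high-order interactions; see Buja and Stuetzle (2016) and Su et al. (2026). Theorem 2 finds the price of undoing this damping well enough to imitate a BMA.

The third kind, Theorem 3, gives that price in the worst case over priors. In summary, the number of bags needed for a small regret $\varepsilon$ is as follows, where $a(\Gamma)$ is defined in Sec. 4.

| Prior | Asymptotic value of $\log B$ |
|---|---|
| Normal, not a point mass | $\log(1/\varepsilon)$ |
| Not normal, with regular tails and $a(\Gamma)>0$ | $\log^2(1/\varepsilon)/(4a(\Gamma)^2)$ |
| Worst case | $8\tau^2\log^3(1/\varepsilon)/(27\pi^2)$ |

The closest analytic work is on posterior means under normal noise. Alghamdi and Calmon (2021) used the theorem of Marcinkiewicz (1939) to show that a polynomial posterior mean is affine. They, and Gatmiry et al. (2024), bounded derivatives of the posterior mean to obtain upper bounds for polynomial approximation. Zhang (2026) used complex zeros of a moment generating function to characterize normality by analyticity of the minimum mean squared error. The link between Hermite coefficients and strips of analyticity is due to Hille (1940). We draw on these ideas, but we must also handle improper priors and obtain upper and lower bounds with matching constants.

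In Sec. 2 we reduce the problem to a normal experiment. Secs. 3, 4 and 5 contain the three theorems, and Sec. 6 discusses their scope. Technical lemmas are proved in the Appendices. Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 2. The Bagging Predictor

Assume that $\theta\mapsto f_\theta\in L^2(F)$ is Lipschitz and is differentiable at $0$ with injective derivative. After a linear reparametrization, the components of the derivative $\dot f$ are orthonormal. Set
$$Z_n=\frac1{\sqrt n}\sum_{i=1}^n\Delta_i,\qquad \Delta_i=\dot f(X_i)\{Y_i-f_0(X_i)\}.$$
If $h_n\to h$, the log likelihood ratio of $h_n$ to $0$ is $h\cdot Z_n-|h|^2/2+o_P(1)$. So these laws are mutually contiguous, and $Z_n$ converges in law to $N(h,I)$ under $h_n$; see van der Vaart (1998, Ch. 6).

The normalized excess prediction risk of $\hat Y$ is
$$L_n(h,\hat Y)=n\left\{E_h\big(Y_{n+1}-\hat Y(X_{n+1})\big)^2-1\right\}=nE_h\|\hat Y-f_{h/\sqrt n}\|^2 .$$
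Write $L_n(\Pi,\hat Y)$ for its average under $\Pi$. This is minimized by $\hat Y_{BMA}=E(f_{h/\sqrt n}\mid\mathcal D_n)$, and the *regret* of $\hat Y$ is $L_n(\Pi,\hat Y)-L_n(\Pi,\hat Y_{BMA})$.

Call $T_n=\sqrt n\langle\hat Y-f_0,\dot f\rangle\in\mathbb R^d$ the *coordinates* of $\hat Y$. By projection,
$$\sqrt n\,\|\hat Y-f_{h/\sqrt n}\|\ge|T_n-h|-e_n(h),\qquad e_n(h)=\|\sqrt n(f_{h/\sqrt n}-f_0)-h\cdot\dot f\| .$$
If $\hat Y=f_0+T_n\cdot\dot f/\sqrt n$, the left side is also at most $|T_n-h|+e_n(h)$. Since $e_n\to0$ locally uniformly and in $L^2(\Pi)$, we may work with coordinates and the loss $|T_n-h|^2$.

The limiting problem is
$$h\sim\Pi,\qquad Z\mid h\sim N(h,I),\qquad W\mid Z,h\sim N(Z,\tau^2I),$$
in which $Z$ represents the sample and $W$ represents one bag. Let $\phi_V$ be the $N(0,V)$ density, let $\phi=\phi_I$, and define
$$m=\Pi*\phi,\qquad s=\nabla\log m,\qquad \delta(z)=E(h\mid Z=z)=z+s(z),\qquad \bar g=g*\phi_{\tau^2I}.$$
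By Lemma 1, coordinates with bounded second moments satisfy $(T_n,Z_n)\to(T,Z)$ in law along subsequences. We call $\beta(z)=E(T\mid Z=z)$, which does not depend on $h$, their *limit rule*.

**Proposition 1.** *Fix $B<\infty$. As $n\to\infty$, the infimum over base learners of the regret of (1) converges to $R_B(\Pi)=\inf_gJ_B(g)$, where $g$ ranges over functions with $E|g(W)|^2<\infty$ and*
$$J_B(g)=E|\bar g(Z)-\delta(Z)|^2+\frac1B E|g(W)-\bar g(Z)|^2.\tag{2}$$

**Proof.** Let $L^*=E|\delta(Z)-h|^2$. Approximating $\delta$ by bounded continuous functions, evaluated at $Z_n$, gives $\limsup L_n(\Pi,\hat Y_{BMA})\le L^*$. Lemma 1(i) gives the matching lower bound.

For bounded continuous $g$, use members with coordinates $g(W_{n,b})$, where $W_{n,b}=(\rho\sqrt n)^{-1}\sum_{i\in S_b}\Delta_i$. For $b\ne b'$ we have $|S_b\cap S_{b'}|/n\to\rho^2$ in probability. The central limit theorem and Le Cam's third lemma then show that the $W_{n,b}$'s converge jointly to $B$ copies of $W$ that are independent given $Z$. So the risk tends to $L^*+J_B(g)$. Such $g$ are dense in $L^2$ and $J_B$ is continuous, which gives the upper bound.

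Conversely, take bagged predictors with bounded risk. Let $T_{n,1}$ be the coordinates of one member and let $T_n^\infty=E(T_{n,1}\mid\mathcal D_n)$. Conditional independence of the members gives
$$E|T_n-h|^2=\left(1-\frac1B\right)E|T_n^\infty-h|^2+\frac1BE|T_{n,1}-h|^2 .$$
By Lemma 1(ii) and (iii), along a subsequence $T_{n,1}$ and $T_n^\infty$ have the same limit rule $\bar g$. The lower limit of the right side is then at least
$$\left(1-\frac1B\right)E|\bar g(Z)-h|^2+\frac1BE|g(W)-h|^2=L^*+J_B(g).\qquad\blacksquare$$

## 3. Admissibility

We begin with a property of the normal experiment under squared error loss. We use Theorem 3.1.1 of Brown (1971): an admissible estimator of $h$ from $Z\sim N(h,I)$ equals $\nabla\log M$ almost everywhere, where
$$M(z)=\int e^{h\cdot z-|h|^2/2}\,\nu(dh)<\infty\quad\text{for all }z\in\mathbb R^d$$
and $\nu$ is a nonzero, possibly infinite, positive measure.

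**Proposition 2.** *Suppose $\beta:\mathbb R^d\to\mathbb R^d$ has finite risk at every $h$ and extends to an entire function. If $\beta$ is admissible, then it is affine.*

**Remark.** Being generalized Bayes is not enough. The rule $e^z$ is generalized Bayes for the masses $e^{j^2/2}/j!$ at $j=0,1,\dots$, and it equals $\bar g$ for $g(w)=e^{w-\tau^2/2}$.

**Proof.** For an integer $R\ge1$, let $\mathcal E_R$ be the set of unit vectors $e$ with $e\cdot\beta(re)\ge r+1$ for all $r\ge R$. We claim that $\mathcal E_R$ has surface measure zero (counting measure if $d=1$). Otherwise, replace $\beta(re)$ by $\beta(re)-e$ for $e\in\mathcal E_R$ and $r\ge R$. At such points the loss changes by
$$1-2e\cdot(\beta(re)-h)\le-1-2(r-e\cdot h).$$
Integration by parts gives
$$\int_R^\infty(r-e\cdot h)\phi(re-h)r^{d-1}dr=-\int_R^\infty r^{d-1}\partial_r\phi(re-h)\,dr>0 .$$
So the risk strictly decreases, contradicting admissibility.

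For almost every $e$, therefore, neither $e$ nor $-e$ belongs to any $\mathcal E_R$. For such an $e$, define the entire function $\Psi(t)=\int_0^te\cdot\beta(ue)\,du$. By Brown's theorem, $M(te)=M(0)\exp\Psi(t)$ for real $t$, and hence for complex $t$. Since $M$ is a Laplace transform, $\Psi$ is convex on $\mathbb R$ and $\operatorname{Re}\Psi(x+iy)\le\Psi(x)$. Also,
$$\Psi(x)\le x\Psi'(x)\le|x|(|x|+1)$$
along a sequence tending to $+\infty$ and along another tending to $-\infty$. By Lemma 3, $\Psi$ has degree at most two.

Thus the Taylor terms of $\log M$ of degree three and higher vanish on a dense set of directions. Since $\log M$ is real analytic, it is quadratic. ∎

We call predictors *asymptotically linear* if their coordinates satisfy $T_n-\beta(Z_n)\to0$ in probability for some affine $\beta$.

**Theorem 1.** *Let $\hat Y_n$ be either*

*(a) bagged predictors with any $B=B_n\le\infty$, whose base learners satisfy $\sup_nL_n(0,A_n)<\infty$; or*

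*(b) ensembles with a fixed number of members and $\sup_nL_n(0,\hat Y_n)<\infty$.*

*Then every subsequence has a further subsequence along which either $\hat Y_n$ is asymptotically linear, or there are predictors $\tilde Y_n$ with*
$$\limsup_nL_n(h,\tilde Y_n)<\liminf_nL_n(h,\hat Y_n)\quad\text{for every }h\in\mathbb R^d .$$

**Remark.** The base learner may be discontinuous. For example, the bagged hard-threshold predictor of Bühlmann and Yu (2002) has limit rule $\int_{|w|>c}w\,\phi(w-z)\,dw$. This is not affine, so the predictor is strictly dominated even when $B=\infty$.

**Proof.** Along a subsequence the limit rule is $\beta=\bar g$ with $E_0|g(W)|^2<\infty$. In case (b) this is Lemma 2. In case (a) it follows from Lemma 1(ii) and (iii), because $E_0T_n\chi(Z_n)$ is the same for the average as for one member. By Lemma 4 with $V=I$ and $t=1$, the rule $\beta$ is entire and has finite risk everywhere.

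If $\beta$ is affine and $T=\beta(Z)$ almost surely, the continuous mapping theorem gives asymptotic linearity. Otherwise there is a rule $\beta'$ whose risk is finite and strictly below $E_h|T-h|^2$ for every $h$. If $T\ne\beta(Z)$ with positive probability, take $\beta'=\beta$. If $\beta$ is not affine, Proposition 2 gives a rule that dominates it. Let $\beta'$ be the midpoint of the two rules and use strict convexity of the loss. In both cases strictness holds at every $h$ because the laws are equivalent.

For each integer $K$ there is a bounded continuous $\beta_K$ whose risk exceeds that of $\beta'$ by at most $1/K$ on $|h|\le K$. To obtain it, project $\beta'$ onto the ball of radius $K$ and approximate the result in $L^2$ with weight $\sup_{|h|\le K}\phi(z-h)$. The risk of $f_0+\beta_K(Z_n)\cdot\dot f/\sqrt n$ converges to that of $\beta_K$ uniformly on $|h|\le K$. Letting $K=K_n\to\infty$ slowly defines $\tilde Y_n$, and Lemma 1(i) completes the proof. ∎

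**Corollary 1.** *If predictors as in Theorem 1 have regret tending to zero under $\Pi$, then $\Pi$ is normal, possibly degenerate, and the predictors are asymptotically linear.*

**Proof.** By Lemma 1(i), every subsequential limit satisfies $T=\beta(Z)=\delta(Z)$. So $\delta$ is entire. It is admissible because it is the unique Bayes rule, and hence it is affine by Proposition 2. Then $m$ is a normal density, and characteristic functions show that $\Pi$ is normal. ∎

## 4. Bayesian Model Averaging

Corollary 1 leaves one way to approach a nonlinear BMA, which is to let the variance of the base learner grow with $B$. We now determine how well this can work.

The density $m$ extends to an entire function with
$$|m(x+iy)|\le m(x)e^{|y|^2/2}.\tag{3}$$
For positive definite $\Gamma$ and $V$, define
$$a(\Gamma)=\inf\left\{(y^T\Gamma^{-1}y)^{1/2}:\ m(x+iy)=0\text{ for some }x\in\mathbb R^d\right\},\qquad \Gamma_V=V\log(I+\tau^2V^{-1}).$$
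Thus $a=a(I)$ is the distance from $\mathbb R^d$ to the complex zeros of $m$.

**Theorem 2.** *(i) If $\Pi$ is normal with covariance $\Sigma$, and $v_1,\dots,v_d$ are the eigenvalues of $I+\Sigma$, then*
$$R_B(\Pi)=\sum_{j=1}^d\frac{(v_j-1)^2}{v_j}\cdot\frac{\tau^2}{\tau^2+Bv_j}.$$

*(ii) If $\Pi$ is not normal, then $a<\infty$ and, as $B\to\infty$,*
$$\exp\left\{-\Big(\frac{2a}{\sqrt{\log(1/\rho)}}+o(1)\Big)\sqrt{\log B}\right\}\le R_B(\Pi)\le\exp\left\{-\Big(\frac{2a}{\tau}+o(1)\Big)\sqrt{\log B}\right\}.$$
*The lower bound also holds for the lower limit in $n$ of the regret of any sequence of $B$-member ensembles.*

*(iii) Suppose in addition that $\log m(z)=-\frac12z^T\Lambda z+o(|z|^2)$ as $|z|\to\infty$, where $\Lambda$ is positive definite or zero. Put $\Gamma=\Gamma_{\Lambda^{-1}}$ in the first case and $\Gamma=\tau^2I$ in the second. Then*
$$\lim_{B\to\infty}\frac{\log R_B(\Pi)}{\sqrt{\log B}}=-2a(\Gamma).$$

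**Remark 1.** The tail condition holds with $\Lambda=I$ for compactly supported priors, and with $\Lambda=0$ if the full model has a Laplace or Student prior. It holds with $\Lambda=(I+\Sigma)^{-1}$ for any finite list of normal priors whose covariances have a largest element $\Sigma$.

**Remark 2.** Consider a single doubtful regressor, with mass $p\in(0,1)$ at $h=0$ and mass $1-p$ on $N(0,v-1)$, where $v>1$. Put $\lambda=\log\{p\sqrt v/(1-p)\}$. The zeros of $m$ satisfy $z^2=\frac{2v}{v-1}\{\lambda+i\pi(2j+1)\}$ for $j\in\mathbb Z$, so
$$a(\Gamma)^2=\frac{\sqrt{\lambda^2+\pi^2}-\lambda}{(v-1)\log(1+\tau^2/v)} .$$

**Proof.** Write $E_V$ for expectation when $Z\sim N(0,V)$ and $W\mid Z\sim N(Z,\tau^2I)$. Write $J_B^V$ for (2) computed under $E_V$, with $\delta$ unchanged. Since (2) is the integral of a nonnegative function against $m$,
$$m\ge c\phi_V\ \Longrightarrow\ J_B\ge cJ_B^V,\qquad\quad m\le C\phi_V\ \Longrightarrow\ J_B\le CJ_B^V.\tag{4}$$

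For (i), center $\Pi$ and use the Hermite expansion (8) of Appendix A.2. Only the linear terms of $\delta$ are nonzero, and the $j$-th has squared norm $b_j^2=(v_j-1)^2/v_j$. With $r_j=v_j/(v_j+\tau^2)$, it contributes
$$\min_x\left\{(\sqrt{r_j}\,x-b_j)^2+\frac{1-r_j}Bx^2\right\}=\frac{b_j^2(1-r_j)}{1+(B-1)r_j}.$$
Summing over $j$ gives (i).

If $m$ has no zeros, then $\delta$ is entire. It is admissible, and it has finite risk by Lemma 7(i). Proposition 2 then forces $\Pi$ to be normal. So $a<\infty$ in (ii) and (iii).

*Lower bounds.* Suppose $m\ge c\phi_V$. If $J_B(g)\le1$, then (4) gives $E_V|g(W)|^2\le CB$. Lemma 5 now yields
$$R_B(\Pi)\ge\exp\{-(2a(\Gamma_V)+o(1))\sqrt{\log B}\}.\tag{5}$$
Every prior satisfies $m\ge c\phi_{vI}$ for each $v<1$, and $\Gamma_{vI}\to\log(1/\rho)I$ as $v\uparrow1$. This gives the lower bound in (ii). For (iii), take $V=(\Lambda+\eta I)^{-1}$ and let $\eta\downarrow0$, noting that $a(\Gamma)$ is continuous in $\Gamma$.

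For ensembles, pass to a subsequence that attains the lower limit of the regret, which we may assume is at most one. Then $E_\Pi|T_n|^2\le C$ eventually. By Fatou's lemma there is an $h_0$ with
$$|h_0|^2+\liminf_n E_{h_0}|T_n|^2\le C,$$
where $C$ depends only on $\Pi$. Lemma 2 gives a limit rule $\bar g$ with $E_{h_0}|g(W)|^2\le CB$. Since $1/\rho=1+\tau^2$, comparing normal densities gives $E_{vI}|g(W)|^2\le CB$ for each fixed $v<1$. By Lemma 1(i), the limiting regret is at least $cE_{vI}|\bar g(Z)-\delta(Z)|^2$. So Lemma 5 applies as before.

*Upper bound in (ii).* If $a=0$, use $g=0$. Otherwise fix $0<b<a$ and a small $\eta>0$. Apply Lemma 8 with $k=\lfloor b\xi\rfloor$, where $\xi$ is determined by
$$\tau^2(1+2b\eta\sqrt d)^2\xi^2=(1-\eta)\log B .$$
The second term of (2) is then at most $B^{-\eta+o(1)}$. By Lemma 6(i), we may take $r(t)=b$ and $A(t)=C(1+|z|+|t|)$ in (10). Stirling's formula gives
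$$|\bar g(z)-\delta(z)|\le C(1+|z|)\,\xi^{d+1}\exp\{-(1-2d\eta b)b\xi\}.$$
Square and integrate this bound. Then let $B\to\infty$, $\eta\downarrow0$ and $b\uparrow a$, in that order.

*Upper bound in (iii).* The case $\Lambda=0$ follows from (ii). Otherwise $m\le C\phi_V$ for $V=(1+\eta)\Lambda^{-1}$. Take $\xi^2=(1-\eta)\log B$, and let $g$ be the polynomial for which $\bar g$ is the Hermite truncation $P_\xi\delta$ of Lemma 6(ii). By (8), $E_V|g(W)|^2\le Ce^{\xi^2}$. So (4) and Lemma 6(ii) give
$$J_B(g)\le\exp\{-(2a(\Gamma_V)+o(1))\xi\}+CB^{-\eta}.$$
Letting $B\to\infty$ and then $\eta\downarrow0$ finishes the proof. ∎

## 5. The Least Favorable Prior

Separating the models on a list can move the zeros of $m$ toward $\mathbb R^d$, which makes the BMA harder to imitate. It also makes the data less likely to fall between two models, where the difficulty lies. Our last theorem balances these two effects.

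**Theorem 3.** *For every fixed $d$ and $\rho$, as $B\to\infty$,*
$$\sup_\Pi R_B(\Pi)=\exp\left\{-\Big(\frac32+o(1)\Big)\Big(\frac{\pi^2\log B}{\tau^2}\Big)^{1/3}\right\}.$$

**Remark.** The upper bound uses the explicit base learner of Lemma 8. The lower bound uses equally spaced models whose spacing is of order $(\log B)^{1/6}$ standard errors.

**Proof.** *Upper bound.* Fix $\eta\in(0,1/4)$ and apply Lemma 8 with
$$\tau^2\xi^2=(1-\eta)\log B,\qquad k=\left\lfloor\tfrac12(1-\eta)(\pi\xi)^{2/3}\right\rfloor .$$
All bounds in this part are uniform in $\Pi$. Since $k=o(\xi)$, the second term of (2) is at most $B^{-\eta+o(1)}$.

Let $H$ be as in Lemma 7 and put $u(t)=H(z)+4|t|+k^{1/4}$. For large $k$, Lemma 7(ii) permits $A(t)=Cu(t)$ and $r(t)=(1-\eta)\pi/(2u(t))$ in (10). We have $kr(t)=O(k^{3/4})$ and
$$u(t)\min(1,t_0/|t|)\le H(z)+4t_0+k^{1/4}.$$
Also, $\int\min(1,t_0/|t|)^{k-1}dt\le C$. Hence
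$$|\bar g(z)-\delta(z)|\le e^{o(k)}\left\{\frac{2k}{e(1-\eta)\pi\xi}\right\}^k\left(H(z)+4t_0+k^{1/4}\right)^{k+1}.$$
Apply the inequality $x^p\le(p/(e\lambda))^pe^{\lambda x}$ with $x=H(Z)^2$, $p=k+1$ and $\lambda=(1-\eta)/2$. By (9), the $L^{2k+2}$ norm of $H(Z)$ is at most $(1+o(1))\{2k/(e(1-\eta))\}^{1/2}$. Minkowski's inequality therefore gives
$$\left(E|\bar g(Z)-\delta(Z)|^2\right)^{1/2}\le e^{o(k)}\left[\frac1{\pi\xi}\left\{\frac{2k}{e(1-\eta)}\right\}^{3/2}\right]^k\le e^{-3k/2+o(k)} .$$
Squaring, and letting $B\to\infty$ and then $\eta\downarrow0$, gives the upper bound.

*Lower bound.* Fix $v>1$ and $\eta>0$, and set
$$\kappa=\frac{v-1}v,\qquad \mu=\Big(\frac{\pi^2\log B}{\tau^2}\Big)^{1/6},\qquad V=\operatorname{diag}(v,1,\dots,1).$$
Let $h_2=\dots=h_d=0$. Let $h_1$ range over the odd multiples of $\mu$, with weights proportional to $\exp\{-h_1^2/(2(v-1))\}$. Completing the square gives
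$$m(z)=c_\mu\,\phi_V(z)\,\vartheta(\kappa z_1),\qquad \vartheta(x)=\sum_{j\text{ odd}}e^{-(x-j\mu)^2/(2\kappa)},$$
where $c_\mu\ge c$ for $\mu\ge1$. Every $x$ is within $\mu$ of an odd multiple of $\mu$, so (4) gives
$$J_B(g)\ge c\,e^{-\mu^2/(2\kappa)}J_B^V(g).\tag{6}$$

Put $q=\exp\{-\kappa\pi^2/(2\mu^2)\}$. Poisson summation and Jacobi's triple product give
$$\vartheta(x)\propto\sum_{j\in\mathbb Z}(-1)^jq^{j^2}e^{i\pi jx/\mu}\propto\prod_{l\ge1}\left|1-q^{2l-1}e^{i\pi x/\mu}\right|^2 .$$
Taking the logarithmic derivative and writing $\omega_j=j\pi\kappa/\mu$, we get
$$\delta_1(z)=\kappa z_1+\frac{2\pi\kappa}\mu\sum_{j\ge1}\frac{q^j}{1-q^{2j}}\sin(\omega_jz_1),\qquad q^j=e^{-\pi\omega_j/(2\mu)} .$$
The other components of $\delta$ vanish, and $E_V|\delta(Z)|^2\le C\mu^6$.

Under $E_V$, the law of $Z_1$ given $W$ is normal with variance $\sigma^2=v\tau^2/(v+\tau^2)$. Let $\omega$ be the first $\omega_j$ that exceeds $(1+\eta)\sqrt{\log B}/\sigma$. We have $E_VZ_1\sin(\omega Z_1)\ge0$, and for every $j$,
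$$E_V\sin(\omega_jZ_1)\sin(\omega Z_1)=\tfrac12\left\{e^{-v(\omega-\omega_j)^2/2}-e^{-v(\omega+\omega_j)^2/2}\right\}\ge0 .$$
Keeping only the term with $\omega_j=\omega$ gives
$$E_V\,\delta_1(Z)\sin(\omega Z_1)\ge c\mu^{-1}e^{-\pi\omega/(2\mu)}.\tag{7}$$

If $J_B^V(g)\le1$, then $E_V|g(W)|^2\le CB$. Conditioning on $W$ gives
$$\left|E_V\,\bar g_1(Z)\sin(\omega Z_1)\right|=\left|E_V\,g_1(W)\sin(\omega Z_1)\right|\le C\sqrt B\,e^{-\sigma^2\omega^2/2}\le CB^{-\eta},$$
which is negligible compared with (7). By the Cauchy–Schwarz inequality, $J_B^V(g)\ge c\mu^{-2}e^{-\pi\omega/\mu}$ for large $B$. This also holds trivially when $J_B^V(g)>1$. So (6) yields
$$-\log R_B(\Pi)\le\left\{\frac1{2\kappa}+\frac{(1+\eta)\tau}\sigma+o(1)\right\}\mu^2 .$$
The constant tends to $3/2$ as $v\to\infty$ and $\eta\downarrow0$. ∎

## 6. Concluding Remarks

Our results confirm the suspicion of Le and Clarke (2022) that bagging is not a true BMA, apart from the linear case. A BMA is a ratio, and for a non-normal prior its denominator has complex zeros. An average over bags is an entire function in the limit, so it cannot reproduce the resulting poles. The bags themselves do not lack information, since two complementary bags determine $Z_n$. The loss comes from combining their predictions by addition.

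The results have limits. The dimension is fixed, and $n\to\infty$ precedes $B\to\infty$. The rates are sharp on the logarithmic scale, and for mild priors they may take hold only at very large $B$. Theorem 1 does not give the dominating predictor in closed form. Finally, averages whose weights use the whole sample, such as stacking, are not ensembles in our sense.

## Appendix A. Supporting Results for Secs. 2–4

### A.1 Limits of resampled statistics

**Lemma 1.** *Let $Q$ be a prior, and let $T_n$ be functions of $(U,\mathcal D_n)$ with $\sup_nE_Q|T_n|^2<\infty$. Every subsequence has a further subsequence along which the following hold.*

*(i) Under every $h$, $(T_n,Z_n)\to(T,Z)$ in law, and the law of $T$ given $Z$ is free of $h$. With $\beta(Z)=E(T\mid Z)$, every prior $Q'$ satisfies*
$$\liminf E_{Q'}|T_n-h|^2\ge E_{Q'}|T-h|^2= E_{Q'}|\beta(Z)-h|^2+E_{Q'}|T-\beta(Z)|^2 .$$

*(ii) For bounded continuous $\chi$, $E_QT_n\chi(Z_n)\to E_Q\beta(Z)\chi(Z)$. These limits determine $\beta$ almost everywhere.*

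*(iii) If $T_n$ uses the data only through one bag $S$, then $\beta=\bar g$ for some $g$ with*
$$E_Q|g(W)|^2\le\liminf E_Q|T_n|^2,\qquad E_Q|g(W)-h|^2\le\liminf E_Q|T_n-h|^2 .$$

**Proof.** By Fatou's lemma, along a subsequence $T_n$ is tight under some $h_0$. By contiguity it is tight under $0$, so we may assume that $(T_n,Z_n)$ converges in law under $0$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), it converges under $h$ to the same law reweighted by $\exp(h\cdot Z-|h|^2/2)$. This leaves the law of $T$ given $Z$ unchanged. Dominated convergence gives joint convergence of $(T_n,Z_n,h)$ under any prior. Now (i) follows from the portmanteau lemma, and (ii) from uniform integrability.

For (iii), put
$$W_n=\frac1{\rho\sqrt n}\sum_{i\in S}\Delta_i,\qquad W_n'=\frac1{(1-\rho)\sqrt n}\sum_{i\notin S}\Delta_i,$$
so that $Z_n=\rho W_n+(1-\rho)W_n'$. Under $0$ and given $U$, the vector $W_n'$ is independent of $(T_n,W_n)$, and its conditional law tends in probability to $N(0,I/(1-\rho))$. So in any subsequential limit, $W'$ is independent of $(T,W)$.

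Reweighting by a function of $(W,W')$ shows that $E_h(T\mid W,W')=g(W)$ for a function $g$ free of $h$. Moreover, $W-Z=(1-\rho)(W-W')$ is $N(0,\tau^2I)$ and independent of $Z$. Hence $\beta=\bar g$. The two inequalities follow from Jensen's inequality and the portmanteau lemma. ∎

**Lemma 2.** *Let $T_n$ be the coordinates of $B$-member ensembles with $E_{h_0}|T_n|^2\le K$. Along a subsequence, the limit rule is $\bar g$ for some $g$ with $E_{h_0}|g(W)|^2\le BK$.*

**Proof.** The operators $P_b=E_{h_0}(\,\cdot\mid U,\mathcal D_{S_b})$ are commuting orthogonal projections, because the observations are independent. Since $P_b$ fixes the $b$-th member, $\prod_b(I-P_b)T_n=0$. (If the members are not integrable, first apply this argument to the commuting operators that replace the data outside $S_b$ by one common independent copy. Then average over the copy.)

Therefore
$$T_n=\sum_{b=1}^BP_b\prod_{b'<b}(I-P_{b'})T_n .$$
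The terms are orthogonal and each uses one bag. By Lemma 1(iii) they have limit rules $\bar g_b$ with $\sum_bE_{h_0}|g_b(W)|^2\le K$. Limit rules add, by Lemma 1(ii). Take $g=\sum_bg_b$ and use the Cauchy–Schwarz inequality. ∎

### A.2 Entire functions

The next lemma is a version of Marcinkiewicz's theorem that assumes growth only along two unrelated sequences. The reflection argument follows Michelen and Sahasrabudhe (2019); see also Eremenko and Fryntov (2021).

**Lemma 3.** *Let $\Psi$ be entire, and real and convex on $\mathbb R$, with $\operatorname{Re}\Psi(x+iy)\le\Psi(x)$. Suppose $\Psi(x)\le Cx^2$ along a sequence tending to $+\infty$ and along one tending to $-\infty$. Then $\Psi$ is a polynomial of degree at most two.*

**Proof.** Subtract an affine function so that $\Psi\ge\Psi(0)=0$ on $\mathbb R$. Write $u(x,y)=\operatorname{Re}\Psi(x+iy)$ and fix $b>0$.

Let $R$ be a large term of the first sequence. On the disc with center $R-3b$ and radius $3b$, the harmonic function $\Psi(R)-u$ is nonnegative, and its central value is at most $\Psi(R)$. Harnack's inequality gives $|u(R-3b,y)|\le CR^2$ for $|y|\le2b$. The same argument applies on the left.

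On the strip $0\le y\le b$, let $\tilde u(x,y)=u(x,y)-u(x,2b-y)$. This harmonic function is nonnegative at $y=0$ and vanishes at $y=b$. It is $O(x^2)$ on vertical segments tending to each end of the strip. Apply the minimum principle to $\tilde u+\epsilon\cosh(x/b)\cos(y/b)$ between these segments and let $\epsilon\downarrow0$. This gives $\tilde u\ge0$ on the strip, so
$$0\ge\partial_y\tilde u(x,b)=-2\operatorname{Im}\Psi'(x+ib).$$
Thus $\operatorname{Im}\Psi'$ is nonnegative and harmonic on the upper half-plane, and it vanishes on $\mathbb R$. By the Herglotz representation it is a multiple of $y$. So $\Psi'$ is affine. ∎

For the rest of this appendix, fix a positive definite $V$ and rotate so that $V=\operatorname{diag}(v_j)$. Put $\ell_j=\log(1+\tau^2/v_j)$, so that $\Gamma=\Gamma_V=\operatorname{diag}(v_j\ell_j)$. Write
$$|y|_*=(y^T\Gamma^{-1}y)^{1/2},\qquad|\omega|_\Gamma=(\omega^T\Gamma\omega)^{1/2}.$$
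For $k\in\mathbb N_0^d$, let $p_k$ and $\tilde p_k$ be the orthonormal Hermite polynomials of $Z$ and $W$ under $E_V$. The correlation of $Z_j$ and $W_j$ is $e^{-\ell_j/2}$, so
$$g=\sum_kg_k\tilde p_k\quad\Longrightarrow\quad\bar g=\sum_ke^{-\ell\cdot k/2}g_kp_k.\tag{8}$$

**Lemma 4.** *If $E_V|g(W)|^2\le K$, then $\bar g$ is entire. For $0<t\le1$ there is a $\kappa_t<1/2$ such that*
$$|\bar g(x+iy)|^2\le Ct^{-d/2}K^t\left(E_V|\bar g(Z)|^2\right)^{1-t}\exp\left(\kappa_t\,x^TV^{-1}x+|y|_*^2/t\right),$$
*where $C$ depends only on $V$ and $\tau$.*

**Proof.** Write $\bar g=\sum c_kp_k$. By (8) and Hölder's inequality,
$$\sum_k e^{t\ell\cdot k}|c_k|^2\le K^t\left(E_V|\bar g(Z)|^2\right)^{1-t}.$$
With $q_j=e^{-t\ell_j}$, Mehler's formula gives
$$\sum_ke^{-t\ell\cdot k}|p_k(x+iy)|^2=\prod_j(1-q_j^2)^{-1/2}\exp\left\{\frac{q_jx_j^2}{(1+q_j)v_j}+\frac{q_jy_j^2}{(1-q_j)v_j}\right\}.$$
Since $q_j/(1-q_j)\le1/(t\ell_j)$, the Cauchy–Schwarz inequality gives the bound. It also gives locally uniform convergence of the series on $\mathbb C^d$. ∎

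**Lemma 5.** *If $m$ has a complex zero, then as $K\to\infty$,*
$$\inf\left\{E_V|\bar g(Z)-\delta(Z)|^2:\ E_V|g(W)|^2\le K\right\}\ge\exp\{-(2a(\Gamma)+o(1))\sqrt{\log K}\}.$$

**Proof.** Let $\xi=\sqrt{\log K}$ and $\varepsilon^2=E_V|\bar g(Z)-\delta(Z)|^2$. We may assume $\varepsilon\le1$, so that $E_V|\bar g(Z)|^2\le C$ by Lemma 7(i). Take $t=(|y|_*+1/\xi)/\xi$ in Lemma 4. On any fixed compact set and for large $\xi$, this gives
$$|\bar g(x+iy)|\le C\xi^{d/2}e^{\xi|y|_*}.$$

Fix a zero $x_0+iy_0$ of $m$. Put $\alpha=|y_0|_*$ and $m_x(w)=m(x+wy_0)$. Choose an arbitrarily small $\eta\in(0,1/2)$ such that $m_{x_0}$ has no zero on the circle $|w-i|=\eta$. For all $x$ in a small real ball $O$ about $x_0$, we have $|m_x|\ge c$ on this circle, and $m_x$ has a zero inside it by Rouché's theorem. Define the entire function
$$\Phi_x(w)=m_x(w)\,y_0\cdot\{\bar g(x+wy_0)-x-wy_0\}-m_x'(w).$$
By the argument principle, the integral of $\Phi_x/m_x$ around the circle has modulus at least $2\pi$. So $|\Phi_x(w_x)|\ge c$ at some point $w_x$ of the circle.

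For real $w$, $\Phi_x(w)=m_x(w)\,y_0\cdot(\bar g-\delta)(x+wy_0)$. Given $R$, Fubini's theorem therefore gives an $x\in O$ with $\int_{-R}^R|\Phi_x|^2\le C\varepsilon^2$. For a suitable $C$, the function
$$\Phi(w)=\Phi_x(w)e^{i\alpha\xi w}/(C\xi^{d/2})$$
has modulus at most one on the upper half-disc of radius $R$.

Choose $R$, depending only on $\eta$, so that the diameter of the half-disc has harmonic measure $\omega_0\ge1-\eta$ from each point of the circle. On the diameter, harmonic measure has density bounded by the half-plane Poisson kernel, and hence by a constant. Subharmonicity of $\log|\Phi|$ and Jensen's inequality give
$$-(1+\eta)\alpha\xi-C\log\xi\le\log|\Phi(w_x)|\le\omega_0\log(C\varepsilon).$$
Thus $\log\varepsilon\ge-\frac{1+\eta}{1-\eta}\alpha\xi-C\log\xi$. Let $K\to\infty$, then $\eta\downarrow0$, and finally take the infimum over zeros. ∎

**Lemma 6.** *Suppose $a(\Gamma)<\infty$.*

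*(i) If $b<a(\Gamma)$, then $|s(x+iy)|\le C(1+|x|)$ for $|y|_*\le b$. This holds for any positive definite $\Gamma$.*

*(ii) Let $P_\xi$ be the orthogonal projection onto the span of the $p_k$ with $\ell\cdot k\le\xi^2$. Then, as $\xi\to\infty$,*
$$E_V|\delta(Z)-P_\xi\delta(Z)|^2\le\exp\{-(2a(\Gamma)+o(1))\xi\}.$$

**Proof.** Take $b<b'<a(\Gamma)$. On the complex ball $|\operatorname{Re}\zeta|_*^2+|\operatorname{Im}\zeta|_*^2<b'^2$, the function $\log\{m(x+\zeta)/m(x)\}$ is holomorphic and vanishes at $0$. Its real part is at most $C(1+|x|)$, by (3) and Lemma 7(i). The Borel–Carathéodory inequality on complex lines through $0$, followed by Cauchy's estimate, gives (i).

For (ii), we may assume $0<b<a(\Gamma)$. Let $\gamma\sim N(0,\epsilon I)$, with $\epsilon$ so small that $Ee^{2\gamma^TV\gamma}<\infty$. Put $u(z)=\delta(z)e^{-\epsilon z\cdot z/2}$. By (i) we may shift the Fourier integral of $u$ by $-ib\Gamma\omega/|\omega|_\Gamma$, which gives $|\hat u(\omega)|\le Ce^{-b|\omega|_\Gamma}$. Fourier inversion gives
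$$\delta(z)=(2\pi)^{-d}E\int e^{(\gamma+i\omega)\cdot z}\,\hat u(\omega)\,d\omega .$$
For fixed $\gamma$ and $\omega$, the Hermite generating function shows that
$$E_V\left|(I-P_\xi)e^{(\gamma+i\omega)\cdot Z}\right|^2=e^{2\gamma^TV\gamma}P(\ell\cdot N>\xi^2),$$
where the $N_j$ are independent Poisson variables with means $v_j(\gamma_j^2+\omega_j^2)$.

Fix a small $\eta>0$. If $|\gamma|_\Gamma^2\le\eta\xi^2$ and $|\omega|_\Gamma^2\le(1-2\eta)\xi^2$, then $E(\ell\cdot N)\le(1-\eta)\xi^2$. Chernoff's bound makes the probability above at most $e^{-c\xi^2}$. The event $|\gamma|_\Gamma^2>\eta\xi^2$ contributes at most $Ce^{-c\xi^2}$ to $Ee^{\gamma^TV\gamma}$. By Minkowski's inequality,
$$\left(E_V|\delta(Z)-P_\xi\delta(Z)|^2\right)^{1/2}\le Ce^{-c\xi^2}+C\int_{|\omega|_\Gamma^2>(1-2\eta)\xi^2}e^{-b|\omega|_\Gamma}d\omega .$$
Let $\xi\to\infty$, then $\eta\downarrow0$ and $b\uparrow a(\Gamma)$. ∎

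## Appendix B. Bounds Uniform in the Prior

The two lemmas here do not use Appendix A, and their constants do not depend on $\Pi$. Fix $\eta\in(0,1/4)$ and put $\lambda=(1-\eta)/2$. Define $H\ge0$ by
$$e^{\lambda H(z)^2}=E\left(e^{\lambda|h-z|^2}\mid Z=z\right).$$
Since $h-Z\sim N(0,I)$ under every prior,
$$Ee^{\lambda H(Z)^2}=\eta^{-d/2}.\tag{9}$$

**Lemma 7.** *Let $z,t\in\mathbb R^d$ and let $\mathbf e$ be a real unit vector.*

*(i) $|s(z+t)|\le H(z)+4|t|+2$.*

*(ii) There is a $C_\eta$ such that, whenever $u\ge H(z)+4|t|+C_\eta$, the function $w\mapsto s(z+t+w\mathbf e)$ is holomorphic and bounded by $C_\eta u$ on $|w|\le(1-\eta)\pi/(2u)$.*

**Proof.** Write $H=H(z)$. The posterior at $z+t$ is the posterior at $z$ tilted by $e^{t\cdot(h-z)}$. By Jensen's inequality, the normalizing constant is at least $e^{-|t|H}$. For $x\ge0$ and $r=H+|t|/\lambda+x$, it follows that
$$P(|h-z|>r\mid Z=z+t)\le\exp\{|t|(r+H)-\lambda(r^2-H^2)\}\le e^{-\lambda x^2}.$$
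So, with $N=h-z-t$ distributed according to the posterior at $z+t$,
$$P(|N|>H+4|t|+x)\le e^{-x^2/3}.$$
Since $s(z+t)=EN$, integrating this bound gives (i).

For (ii), use the identity
$$s(z+t+w\mathbf e)=-w\mathbf e+\frac{E(Ne^{w\mathbf e\cdot N})}{E(e^{w\mathbf e\cdot N})}.$$
On $|N|\le u$ we have $|w\mathbf e\cdot N|\le(1-\eta)\pi/2$. There the exponential has modulus at most $e^{\pi/2}$ and real part at least $e^{-\pi/2}\sin(\eta\pi/2)$.

On $|N|>u\ge2$, the exponential has modulus at most $e^{\pi/2+|N|-u}$, and $|N|\le ue^{|N|-u}$. By the tail bound, $E(e^{2(|N|-u)};|N|>u)$ tends to zero uniformly as $C_\eta\to\infty$. So for large $C_\eta$ the denominator is bounded away from zero and the numerator is $O(u)$. ∎

**Lemma 8.** *Fix $r_0>0$ and put $t_0=2\sqrt d\max(r_0,1/\eta)$. Let $\xi\ge1$, let $k\ge d+2$ be an integer, and put $\xi'=\xi+2k\eta\sqrt d$. There is a $g$ with $E|g(W)|^2<\infty$ and*
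$$E|g(W)-\bar g(Z)|^2\le C(\xi')^Ce^{\tau^2\xi'^2}$$
*that has the following property. Suppose that, for a given $z$, every $t$ and every real unit vector $\mathbf e$, the function $s(z+t+w\mathbf e)$ is holomorphic and bounded by $A(t)$ on $|w|\le r(t)$, where $0<r(t)\le r_0$. Then*
$$|\bar g(z)-\delta(z)|\le C\xi^{d-k}k!\int A(t)\,r(t)^{-k}e^{2kd\eta r(t)}\min(1,t_0/|t|)^{2k}\,dt.\tag{10}$$
*The constants depend only on $d$, $\tau$, $\eta$ and $r_0$.*

**Proof.** Define a window and a low-pass kernel by
$$\psi(t)=\prod_{j=1}^d\left(\frac{\sin\eta t_j}{\eta t_j}\right)^{2k},\qquad D(t)=\frac{\psi(t)}{(2\pi)^d}\int_{|\omega|\le\xi}e^{i\omega\cdot t}d\omega .$$
Since $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$, we have
$$|\psi(t+w\mathbf e)|\le e^{2kd\eta|w|}\min(1,t_0/|t|)^{2k}\qquad\text{for }|w|\le r_0.\tag{11}$$
The transform $\hat D$ is supported in $|\omega|\le\xi'$. By (11), its derivatives up to order $d+2$ are continuous and $O(\xi^d)$. Define $G$ and $g$ by
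$$\hat G(\omega)=e^{\tau^2|\omega|^2/2}\hat D(\omega),\qquad g(x)=x+(s*G)(x).$$
Integration by parts gives
$$|G(t)|\le C(\xi')^Ce^{\tau^2\xi'^2/2}(1+|t|)^{-d-2}.$$
By Lemma 7(i), $|s(W-t)|\le H(Z)+4|W-Z|+4|t|+2$. Together with (9), this bounds $E|g(W)-Z|^2$ by $C(\xi')^Ce^{\tau^2\xi'^2}$. The first assertion follows because $\bar g(Z)=E(g(W)\mid Z)$.

Since $G*\phi_{\tau^2I}=D$, we have $\bar g(z)=z+(s*D)(z)$. Put $u_z(t)=s(z+t)\psi(t)$, and let $\mathcal I$ denote the integral in (10), which we may assume is finite. Cauchy's estimate and (11) give $\int|\partial_{\mathbf e}^ku_z|\le k!\,\mathcal I$ for every $\mathbf e$. Hence $|\hat u_z(\omega)|\le k!\,\mathcal I\,|\omega|^{-k}$. By Fourier inversion,
$$\delta(z)-\bar g(z)=(2\pi)^{-d}\int_{|\omega|>\xi}\hat u_z(\omega)\,d\omega,$$
and (10) follows. ∎

## References

W. Alghamdi and F. P. Calmon. Polynomial approximations of conditional expectations in scalar Gaussian channels. arXiv:2102.05970, 2021.

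I. Andrews and A. Mikusheva. GMM is inadmissible under weak identification. arXiv:2204.12462, 2022.

L. Breiman. Bagging predictors. *Machine Learning*, 24:123–140, 1996.

L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42:855–903, 1971.

P. Bühlmann and B. Yu. Analyzing bagging. *Ann. Statist.*, 30:927–961, 2002.

A. Buja and W. Stuetzle. Smoothing effects of bagging: von Mises expansions of bagged statistical functionals. arXiv:1612.02528, 2016.

M. Clyde and H. Lee. Bagging and the Bayesian bootstrap. *Proc. Eighth International Workshop on Artificial Intelligence and Statistics*, PMLR R3:57–62, 2001.

A. Eremenko and A. Fryntov. Stability in the Marcinkiewicz theorem. *J. Math. Phys. Anal. Geom.*, 17, 2021.

K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

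T. Hastie, R. Tibshirani, and J. Friedman. *The Elements of Statistical Learning*, 2nd edition. Springer, 2009.

E. Hille. Contributions to the theory of Hermitian series II. The representation problem. *Trans. Amer. Math. Soc.*, 47:80–94, 1940.

K. Hirano and J. H. Wright. Forecasting with model uncertainty: representations and risk reduction. *Econometrica*, 85:617–643, 2017.

N. L. Hjort and G. Claeskens. Frequentist model average estimators. *J. Amer. Statist. Assoc.*, 98:879–899, 2003.

T. M. Le and B. Clarke. Model averaging is asymptotically better than model selection for prediction. *J. Mach. Learn. Res.*, 23:1–53, 2022.

J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 44:612–618, 1939.

M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.

M. Mihelich, C. Dognin, Y. Shu, and M. Blot. A characterization of mean squared error for estimator with bagging. arXiv:1908.02718, 2019.

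Y. Su, M. Ye, Y. Wang, J. Guo, and Y. Liu. Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Y. Zhang. Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity. arXiv:2609.15048, 2026.
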